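\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\V}{\bm{V}}
\newcommand{\w}{\bm{w}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{\bf A Short Proof of Asymptotic Optimality for\\
Expected Shortfall Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
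\maketitle

\begin{abstract}
Expected shortfall model averaging chooses its weights by cross-validating a
response that has itself been estimated from the whole sample. This paper gives
a short proof of the asymptotic optimality theorem of Wu, Zhang and Zeng (2026)
for this procedure. Cross-validated least squares residuals are a linear
function of the response, with operator norm at most nine with probability
tending to one. Hence the first-stage error is controlled by a deterministic
inequality, and two variance calculations finish the proof. No orthogonality
expansion or density condition is needed, and the number of folds is arbitrary.
Both conclusions of the theorem are obtained under the original rate conditions,
and under weaker ones. We use the original paper's assumption that the
first-stage predictors are sub-Gaussian. Its theorem does not list this
assumption, and we show that the statement is false if it is left out.
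\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Cross-validation; Generated
response; Tail risk

\section{Introduction}\label{sec:intro}

Forecasts of downside risk are commonly reported as expected shortfall (ES), the
mean of an outcome below its $\tau$-quantile, or value-at-risk (VaR). No loss
function elicits ES alone \citep{Gneiting2011}, although the pair of VaR and ES
can be elicited \citep{Fissler2016}. A convenient alternative to joint estimation
is to fit the quantile first and then apply least squares to a transformed
response \citep{Barendse2020,He2023}.

When the relevant predictors are unknown, several models can be combined with
weights chosen by cross-validation. Such weights are called asymptotically
optimal if their risk, divided by that of the best weights, tends to one. Results
of this type go back to \citet{Li1987} for model selection. They were obtained
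for jackknife averaging by \citet{Hansen2012}, for $K$-fold averaging by
\citet{Zhang2023}, and for general losses by \citet{Yu2025}. Recently,
\citet{Wu2026}, henceforth WZZ, introduced expected shortfall model averaging
(ESMA), which averages in both stages. Their main result, Theorem~4, states that
ESMA is asymptotically optimal when all candidate models are misspecified.

The difficulty in that theorem is that the first stage uses every observation, so
the training and validation responses of the second stage are dependent. The
route described by WZZ goes through a uniform rate for the second-stage
coefficients, modelled on the Neyman-orthogonality analysis of their Theorem~1.
It uses smoothness of a conditional distribution function and divides the
first-stage effect into a quadratic term and a stochastic remainder. A further
result, their Proposition~S.1, addresses the reuse of the data. Their detailed
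proofs are in a supplement that was not available to us, so our comparison is
with the route set out in their main text. We know of no other proof.

This paper makes three points. First, that analysis can be replaced by one matrix
inequality: perturbing the response moves the cross-validated residuals by at most
nine times the size of the perturbation. The inequality holds for all
perturbations at once, so their dependence on the data is irrelevant. Second, the
shorter argument proves more. It dispenses with Assumptions 2, 7 and 10(i)--(iii)
of WZZ, weakens their Assumption~9, and covers every number of folds from two to
$n$. Third, the printed list of hypotheses needs a correction. The sub-Gaussian
condition on the first-stage predictors in WZZ's Assumption~5 is a hypothesis of
their Theorem~1, whose argument they reuse, but it is not listed in their
Theorem~4. We include it, and we prove by a counterexample that it cannot simply
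be omitted.

The tools are classical. The deletion formula for least squares residuals can be
found in \citet{Cook1982}, and versions of it are used for model averaging by
\citet{Hansen2012} and \citet{Gao2016}. Bounding a quadratic form on the simplex
by its largest coefficient is a standard device in convex aggregation
\citep{Juditsky2000}. Deducing optimality from a uniform approximation of the risk
is common to the optimality results cited above. Our contribution is to use the
deletion formula to remove the first stage from the problem. Apart from elementary
inequalities, the only result we quote is a textbook bound on singular values
\citep{Vershynin2012}.

Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:conclusion} closes with a short discussion. The
appended Supplement gives the proof in Sections~\ref{sec:core}
and~\ref{sec:first}, and the counterexample in Section~\ref{sec:example}.

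\section{Methodology}\label{sec:method}

Fix $\tau\in(0,1)$. Let $(Y_i,\X_i)$, $0\le i\le n$, be independent copies of a
pair $(Y,\X)$ with $\mE|Y|<\infty$, where $\X$ may have infinitely many
coordinates. The sample is $\calD_n=\{(Y_i,\X_i)\}_{i=1}^n$, and observation $0$
is to be predicted. WZZ work with the location-scale model
\begin{equation}\label{eq:dgp}
Y=\X^\top\bm\beta+(\X^\top\bm\alpha)\eta,\qquad \X^\top\bm\alpha>0,
\end{equation}
with $\eta$ independent of $\X$. Our proof does not use this form. The candidate
models, their number and their dimensions may all change with $n$.

The first stage has $M_1$ models. Model $m$ uses a $p_m$-dimensional subvector
$\X_{(m)}$ of the pooled predictor $\wt\X\in\mathbb R^{\tilde p}$. With
$\rho_\tau(t)=\{\tau-\mathbb I(t<0)\}t$, let $\wh\bnu_{(m)}$ and $\bnu_{(m)}^*$
minimize the sample mean and the expectation of
$\rho_\tau(Y-\X_{(m)}^\top\bnu)$, respectively. Identification of
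$\wh\bnu_{(m)}$ requires $p_m\le n$, since otherwise the set of minimizers
contains a line, and we assume this throughout. Write
$\mH_M=\{\w\in[0,1]^M:\sum_lw_l=1\}$. Let $\wh\w_Q\in\mH_{M_1}$ be the
cross-validated first-stage weights and $\w_Q^*\in\mH_{M_1}$ their nonrandom
population counterpart. The averaged coefficients $\wh\V$ and $\V^*$ are given by
\[
\wt\X^\top\wh\V=\sum_{m}\wh w_{Q,m}\X_{(m)}^\top\wh\bnu_{(m)},\qquad
\wt\X^\top\V^*=\sum_{m}w_{Q,m}^*\X_{(m)}^\top\bnu_{(m)}^*.
\]
The pseudo response associated with a coefficient $\V$ is
\begin{equation}\label{eq:pseudo}
\wt Y_i(\V)=\wt\X_i^\top\V+\tau^{-1}\min(Y_i-\wt\X_i^\top\V,\,0),
\end{equation}
and $\wt Y_i^*$ denotes the same expression with the true conditional quantile
$\VaR_\tau(Y_i|\X_i)$ in place of $\wt\X_i^\top\V$.

The second stage has $M_2$ models, with predictors $\Z_{(l)}$ of dimension
$q_l\le\bar q$. Split the sample into fixed folds $I_1,\ldots,I_K$ of equal size,
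where $2\le K\le n$ may depend on $n$. Least squares regression of
$\wt Y_i(\wh\V)$ on $\Z_{(l),i}$ gives $\wh\btheta_{(l)}$ on the whole sample and
$\wh\btheta_{(l)}^{[-k]}$ when $I_k$ is left out. The coefficient $\wh\V$ is not
refitted. The ESMA weight $\wh\w_{ES}$ minimizes
\[
CV_{ES}(\w)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}
\Big\{\wt Y_i(\wh\V)-\sum_lw_l\Z_{(l),i}^\top\wh\btheta_{(l)}^{[-k]}\Big\}^2
\]
over $\mH_{M_2}$. The forecast is $\wh\mu(\wh\w_{ES})$, where
$\wh\mu(\w)=\sum_lw_l\Z_{(l),0}^\top\wh\btheta_{(l)}$.

\section{Theoretical Results}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Let
$\btheta_{(l)}^\dagger$ be the population least squares coefficient of
$\wt Y_i(\V^*)$ on $\Z_{(l),i}$, let
$\epsilon_{(l),i}^\dagger=\wt Y_i(\V^*)-\Z_{(l),i}^\top\btheta_{(l)}^\dagger$, and
put $\mu^\dagger(\w)=\sum_lw_l\Z_{(l),0}^\top\btheta_{(l)}^\dagger$. The two risks
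of interest are
\[
R_{ES}^\dagger(\w)=\mE[\{\wt Y_0(\V^*)-\wh\mu(\w)\}^2\mid\calD_n],\qquad
R_{ES}^\ddagger(\w)=\mE[\{\wt Y_0^*-\wh\mu(\w)\}^2\mid\calD_n].
\]
Also let $R_{ES}^{\dagger*}(\w)=\mE\{\wt Y_0(\V^*)-\mu^\dagger(\w)\}^2$ and
\[
\xi_n^\dagger=\min_{\w\in\mH_{M_2}}R_{ES}^{\dagger*}(\w),\qquad
\xi_n^\ddagger=\min_{\w\in\mH_{M_2}}\mE\{\wt Y_0^*-\mu^\dagger(\w)\}^2.
\]
Call a random vector $\bm U$ \emph{sub-Gaussian} if $\mE\bm U\bm U^\top$ is
nonsingular and
\[
\Pr(|\bm a^\top\bm U|\ge c_1t)\le2e^{-t^2/2}
\quad\text{whenever }\mE(\bm a^\top\bm U)^2=1\text{ and }t\ge0,
\]
where $c_1$ is a fixed constant. This property passes to subvectors and to
invertible linear images, and it gives
$\mE(\bm a^\top\bm U)^4\le16c_1^4\{\mE(\bm a^\top\bm U)^2\}^2$.

For ease of comparison, the assumptions carry the numbers they have in WZZ.

\noindent\textbf{Assumption 1} Each $\Z_{(l)}$ is sub-Gaussian.

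\noindent\textbf{Assumption 3}
$\max_m\|\wh\bnu_{(m)}-\bnu_{(m)}^*\|=O_p(r^Q)$.

\noindent\textbf{Assumption 5(a)} $\wt\X$ is sub-Gaussian.

\noindent\textbf{Assumption 6} $\|\wh\w_Q-\w_Q^*\|=O_p(r_n^w)$.

\noindent\textbf{Assumption 8} $\max_l\mE(\epsilon_{(l),i}^\dagger)^4=O(1)$.

Assumption 5(a) is the first half of WZZ's Assumption~5. Their Assumptions 2 and 7
concern the conditional distribution functions of $Y-\VaR_\tau(Y|\X)$ given $\X$
and of $Y-\wt\X^\top\V^*$ given the predictors of both stages. These must be
continuously differentiable with $|F(t)-F(0)|\le\bar f|t|$ and
$|F(t)-F(0)|\le\bar f_Q|t|$, respectively. We use neither condition, and below
$\bar f_Q$ may be any positive constant.

Let $\bar c_X=\lambda_{\max}(\mE\wt\X\wt\X^\top)$, and let $\underline c_Z$ and
$\bar c_Z$ be the smallest and largest eigenvalues among the matrices
$\mE\Z_{(l)}\Z_{(l)}^\top$. Put
$\kappa_{X,4}=\sup\{\mE(\bm a^\top\wt\X)^4:\mE(\bm a^\top\wt\X)^2=1\}$,
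\[
\delta_n=r^Q+(M_1\tilde p)^{1/2}r_n^w,\qquad
r_2=\sqrt{\frac{\bar qM_2}{n}}+\kappa_{X,4}^{1/2}\bar f_Q\delta_n^2
+\delta_n\sqrt{\frac{\tilde p+\log M_2}{n}}.
\]
The definition of $r_2$ in WZZ has a further factor $\kappa_{Z,2}^{1/2}$ in the
middle term, which equals one.

\noindent\textbf{Assumption 9} (i) $n^{-1/2}M_2=o(\xi_n^\dagger)$;
(ii) $(\bar c_Z/\underline c_Z)^{1/2}r_2=o(\xi_n^\dagger)$;
(iii) $\bar c_X^{1/2}\delta_n=o(\xi_n^\dagger)$.

\noindent\textbf{Assumption 10(iv)}
$\mE\{\wt Y_0(\V^*)-\wt Y_0^*\}^2=o(\xi_n^\ddagger)$.

\begin{thm}\label{thm:main}
Under Assumptions 1, 3, 5(a), 6, 8 and 9,
\begin{equation}\label{eq:opt1}
\frac{R_{ES}^\dagger(\wh\w_{ES})}{\inf_{\w\in\mH_{M_2}}R_{ES}^\dagger(\w)}
=1+o_p(1).
\end{equation}
Under Assumption 10(iv) as well,
\begin{equation}\label{eq:opt2}
\frac{R_{ES}^\ddagger(\wh\w_{ES})}{\inf_{\w\in\mH_{M_2}}R_{ES}^\ddagger(\w)}
=1+o_p(1).
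\end{equation}
\end{thm}

These are the two conclusions of WZZ's Theorem~4. We derive them from the next
result, in which the first stage enters only through its in-sample error
\[
\Delta_n^2=\frac1n\sum_{i=1}^n\{\wt\X_i^\top(\wh\V-\V^*)\}^2.
\]

\begin{thm}\label{thm:core}
Let $\wh\V$ be any function of $\calD_n$ and let $\V^*$ be nonrandom. Suppose that
Assumptions 1 and 8 hold and that
\begin{equation}\label{eq:rate}
\frac{M_2}{\sqrt n}+\frac{\bar qM_2}{n}+\Delta_n^2=o_p(\xi_n^\dagger).
\end{equation}
Then \eqref{eq:opt1} holds, and Assumption 10(iv) implies \eqref{eq:opt2}.
\end{thm}

Condition \eqref{eq:rate} asks that $\bar qM_2/n$ be small relative to the bounded
sequence $\xi_n^\dagger$, whereas Assumption~9 compares it with
$(\xi_n^\dagger)^2$. The condition number $\bar c_Z/\underline c_Z$ plays no role.
Theorem~\ref{thm:core} also places no tail condition on $\wt\X$. Assumption 5(a)
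serves only to turn the coefficient rates in Assumptions 3 and 6 into a bound on
$\Delta_n$. The following proposition shows that some such condition is needed.

\begin{prop}\label{prop:example}
There are a model of the form \eqref{eq:dgp} and, along $n=8^j$, misspecified
candidate models with $\tilde p=\bar q=n^{2/3}$, $M_1=1$ and $M_2=K=2$, for which
Assumptions 1--3 and 6--9 of WZZ hold but \eqref{eq:opt1} fails.
\end{prop}

\begin{remark}
The proof of Theorem~\ref{thm:core} shows that $CV_{ES}/R_{ES}^{\dagger*}\to1$ in
probability, uniformly on $\mH_{M_2}$. Taking $\wh\V=\V^*$ gives the same for the
oracle criterion $CV_{ES}^\circ$ built from $\V^*$. Under the conditions of either
theorem, the relation $\sup_{\w}|CV_{ES}(\w)/CV_{ES}^\circ(\w)-1|=o_p(1)$ of WZZ's
Proposition~S.1 therefore needs no separate argument.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

ESMA is asymptotically optimal because the pseudo response is Lipschitz in the
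fitted quantile, cross-validated residuals are Lipschitz in the response, and
convex averaging does not enlarge errors. Orthogonality matters for inference on
ES coefficients, but a statement about ratios of risks can do without it. The same
proof applies to any estimated response whose in-sample mean squared error is
$o_p(\xi_n^\dagger)$. As in WZZ, the risks considered here include the variance of
the pseudo response. Optimality for the excess risk is a finer question that we
have not addressed.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplement}

For $\bm y\in\mathbb R^n$ let $\|\bm y\|_n=n^{-1/2}\|\bm y\|$. The letter $C$
denotes constants that do not depend on $n$, the model or the fold. We quote the
following bound \citep[Theorem~5.39]{Vershynin2012}. Let $\mathsf W$ be an
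$N\times d$ matrix with independent sub-Gaussian rows, each with identity
second-moment matrix. There are $c_0,C_0>0$, depending only on $c_1$, such that
for every $t\ge0$, with probability at least $1-2e^{-c_0t^2}$,
\begin{equation}\label{eq:sv}
\sup_{\|\bm a\|=1}\big|\,\|\mathsf W\bm a\|-\sqrt N\,\big|\le C_0\sqrt d+t.
\end{equation}
Note also that Assumption~8 gives
$\xi_n^\dagger\le\mE(\epsilon_{(1),i}^\dagger)^2=O(1)$.

\section{Proof of Theorem~\ref{thm:core}}\label{sec:core}

An invertible linear change of $\Z_{(l)}$ does not alter the predictions of model
$l$, so we may assume that $\mE\Z_{(l)}\Z_{(l)}^\top$ is the identity for each
$l$. Suppressing $l$, let $\sZ$ be the $n\times q_l$ design matrix. Subscripts $k$
and $-k$ select the rows inside and outside $I_k$. Put $I_0=\emptyset$, so that
$k=0$ refers to the full-sample fit, and let $\sG_k=\sZ_{-k}^\top\sZ_{-k}$.

Each $\sZ_{-k}$ has at least $n/2$ rows, and \eqref{eq:rate} gives $\bar q=o(n)$
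and $M_2=o(\sqrt n)$. Apply \eqref{eq:sv} with $t=\sqrt n/10$ to these at most
$M_2(n+1)$ matrices. By a union bound, the event
\[
\mathcal E=\{\|\sZ\|^2\le2n\text{ and }\lambda_{\min}(\sG_k)\ge n/4
\text{ for all }l\text{ and }0\le k\le K\}
\]
has probability tending to one.

\textbf{Step 1: the first-stage error.} Work on $\mathcal E$. For
$\bm y\in\mathbb R^n$ let $\bm b_k(\bm y)=\sG_k^{-1}\sZ_{-k}^\top\bm y_{-k}$, and
let $\sA\bm y$ be the vector of cross-validated residuals, with blocks
$\bm y_k-\sZ_k\bm b_k(\bm y)$, $1\le k\le K$. The map $\sA$ is linear and
$\sA\sZ=0$. Hence $\sA\bm y=\sA\bm r$, where $\bm r=\bm y-\sZ\bm b_0(\bm y)$ is the
ordinary residual. The normal equations read
$\sZ_{-k}^\top\bm r_{-k}=-\sZ_k^\top\bm r_k$, so
\[
(\sA\bm y)_k=\bm r_k+\sZ_k\sG_k^{-1}\sZ_k^\top\bm r_k.
\]
Now $\|\sZ_k\sG_k^{-1}\sZ_k^\top\|\le2n\cdot4/n=8$, and both $\bm r$ and
$\sZ\bm b_0(\bm y)$ are orthogonal projections of $\bm y$. Therefore
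\begin{equation}\label{eq:key}
\|\sA\bm y\|_n\le9\|\bm y\|_n\quad\text{and}\quad
\|\bm b_0(\bm y)\|\le2\|\bm y\|_n\qquad\text{for all }\bm y\in\mathbb R^n.
\end{equation}

Let $\beps_{(l)}=(\epsilon_{(l),i}^\dagger)_{i=1}^n$ and
$u_i=\wt Y_i(\wh\V)-\wt Y_i(\V^*)$. As a function of $\wt\X_i^\top\V$, the right
side of \eqref{eq:pseudo} is continuous and piecewise linear with slopes $1$ and
$1-\tau^{-1}$, so $\|\bm u\|_n\le\Delta_n/\tau$. The second-stage response vector
is $\sZ\btheta_{(l)}^\dagger+\beps_{(l)}+\bm u$. Its cross-validated residual
$\wh\beps_{(l)}$ and its fitted coefficient thus satisfy
\begin{equation}\label{eq:split}
\wh\beps_{(l)}=\sA\beps_{(l)}+\sA\bm u,\qquad
\wh\btheta_{(l)}-\btheta_{(l)}^\dagger=\bm b_0(\beps_{(l)})+\bm b_0(\bm u).
\end{equation}
By \eqref{eq:key}, $\|\sA\bm u\|_n+\|\bm b_0(\bm u)\|\le11\Delta_n/\tau$ for every
$l$. The other terms do not involve $\wh\V$.

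\textbf{Step 2: the least squares noise.} The vectors
$\Z_{(l),i}\epsilon_{(l),i}^\dagger$ are independent over $i$ and have mean zero by
the definition of $\btheta_{(l)}^\dagger$. Their expected squared norm is at most
$C\bar q$, by the Cauchy--Schwarz inequality and Assumptions 1 and 8. Let
$\bm v_k=\bm b_k(\beps_{(l)})$ if $\lambda_{\min}(\sG_k)\ge n/4$, and
$\bm v_k=\bm0$ otherwise. Then
\[
\mE\|\bm v_k\|^2\le\frac{16}{n^2}\,
\mE\Big\|\sum_{1\le i\le n,\ i\notin I_k}\Z_{(l),i}\epsilon_{(l),i}^\dagger\Big\|^2
\le\frac{C\bar q}{n}.
\]
For $i\in I_k$, the vector $\Z_{(l),i}$ is independent of $\bm v_k$, so
$\mE(\Z_{(l),i}^\top\bm v_k)^2=\mE\|\bm v_k\|^2$. On $\mathcal E$,
\[
\|\sA\beps_{(l)}-\beps_{(l)}\|_n^2+\|\bm b_0(\beps_{(l)})\|^2
=\frac1n\sum_{k=1}^K\sum_{i\in I_k}(\Z_{(l),i}^\top\bm v_k)^2+\|\bm v_0\|^2,
\]
and the right side has expectation at most $C\bar q/n$. Sum over $l$ and use
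Markov's inequality, \eqref{eq:split} and \eqref{eq:rate} to obtain
\[
d_n:=\max_l\big\{\|\wh\beps_{(l)}-\beps_{(l)}\|_n
+\|\wh\btheta_{(l)}-\btheta_{(l)}^\dagger\|\big\}
=O_p\Big(\sqrt{\bar qM_2/n}+\Delta_n\Big)=o_p\big((\xi_n^\dagger)^{1/2}\big).
\]

\textbf{Step 3: averaging.} Let $L(\w)=\|\sum_lw_l\beps_{(l)}\|_n^2$. Then
$L(\w)-R_{ES}^{\dagger*}(\w)=\sum_{l,j}w_lw_jD_{lj}$, where $D_{lj}$ is the
centered sample mean of $\epsilon_{(l),i}^\dagger\epsilon_{(j),i}^\dagger$.
Assumption~8 gives $\mE\sum_{l,j}D_{lj}^2\le CM_2^2/n$, so
\[
\sup_{\w\in\mH_{M_2}}|L(\w)-R_{ES}^{\dagger*}(\w)|\le\max_{l,j}|D_{lj}|
=O_p(M_2/\sqrt n)=o_p(\xi_n^\dagger).
\]
We have $CV_{ES}(\w)=\|\sum_lw_l\wh\beps_{(l)}\|_n^2$, and given $\calD_n$ the
$L^2$ norm of $\Z_{(l),0}^\top(\wh\btheta_{(l)}-\btheta_{(l)}^\dagger)$ is
$\|\wh\btheta_{(l)}-\btheta_{(l)}^\dagger\|$. The triangle inequality therefore
gives, for all $\w\in\mH_{M_2}$,
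\[
|CV_{ES}(\w)^{1/2}-L(\w)^{1/2}|\le d_n,\qquad
|R_{ES}^\dagger(\w)^{1/2}-R_{ES}^{\dagger*}(\w)^{1/2}|\le d_n.
\]
Since $R_{ES}^{\dagger*}\ge\xi_n^\dagger$, each of $L$, $CV_{ES}$ and
$R_{ES}^\dagger$ equals $\{1+o_p(1)\}R_{ES}^{\dagger*}$ uniformly in $\w$. Thus
$\gamma_n=\sup_{\w}|CV_{ES}(\w)/R_{ES}^\dagger(\w)-1|=o_p(1)$. For every $\w$,
\begin{equation}\label{eq:sandwich}
(1-\gamma_n)R_{ES}^\dagger(\wh\w_{ES})\le CV_{ES}(\wh\w_{ES})\le CV_{ES}(\w)
\le(1+\gamma_n)R_{ES}^\dagger(\w),
\end{equation}
which proves \eqref{eq:opt1}.

Finally, let $g_n$ be the $L^2$ norm of $\wt Y_0(\V^*)-\wt Y_0^*$. By the triangle
inequality,
\[
(\xi_n^\ddagger)^{1/2}\le(\xi_n^\dagger)^{1/2}+g_n,\qquad
|R_{ES}^\ddagger(\w)^{1/2}-R_{ES}^\dagger(\w)^{1/2}|\le g_n.
\]
Under Assumption 10(iv), the first inequality gives
$g_n=o((\xi_n^\dagger)^{1/2})$. The second then gives
$R_{ES}^\ddagger=\{1+o_p(1)\}R_{ES}^{\dagger*}$ uniformly. So the argument
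\eqref{eq:sandwich} applies to $R_{ES}^\ddagger$ and proves \eqref{eq:opt2}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:first}

It suffices to check \eqref{eq:rate}. Because $\bar c_Z\ge\underline c_Z$,
$\kappa_{X,4}\ge1$ and $\xi_n^\dagger=O(1)$, Assumption~9 implies
\begin{equation}\label{eq:nine}
M_2/\sqrt n+\bar qM_2/n+(1+\bar c_X)\delta_n^2=o(\xi_n^\dagger).
\end{equation}
Only $\Delta_n$ remains. Let $\sX_m$ be the design matrix of the $m$th first-stage
model, and put $s_m=n^{-1/2}\|\sX_m\|$ and $h_m=\|\sX_m\bnu_{(m)}^*\|_n$. As
$p_m\le n$, integrating the tail bound \eqref{eq:sv} for the standardized design
gives $\mE s_m^2\le C\bar c_X$. For $U=\X_{(m)}^\top\bnu_{(m)}^*$ we have
\[
\min(\tau,1-\tau)\,\mE|Y-U|\le\mE\rho_\tau(Y-U)\le\mE\rho_\tau(Y)\le\mE|Y|,
\]
so $\mE|U|\le C$. By H\"older's inequality and Assumption 5(a),
$\mE U^2\le(\mE|U|)^{2/3}(\mE U^4)^{1/3}\le C(\mE U^2)^{2/3}$. Hence
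$\mE h_m^2=\mE U^2\le C$.

With $a_n=\max_m\|\wh\bnu_{(m)}-\bnu_{(m)}^*\|$, the Cauchy--Schwarz and Markov
inequalities give
\begin{align*}
\Delta_n&=\Big\|\sum_mw_{Q,m}^*\sX_m(\wh\bnu_{(m)}-\bnu_{(m)}^*)
+\sum_m(\wh w_{Q,m}-w_{Q,m}^*)\sX_m\wh\bnu_{(m)}\Big\|_n\\
&\le a_n\sum_mw_{Q,m}^*s_m
+\|\wh\w_Q-\w_Q^*\|\Big\{\sum_m(a_ns_m+h_m)^2\Big\}^{1/2}\\
&=O_p\big\{\bar c_X^{1/2}r^Q+M_1^{1/2}r_n^w(\bar c_X^{1/2}r^Q+1)\big\}.
\end{align*}
By \eqref{eq:nine}, both $\bar c_X^{1/2}r^Q$ and $M_1^{1/2}r_n^w$ are
$o((\xi_n^\dagger)^{1/2})$, and in particular $o(1)$. Thus
$\Delta_n^2=o_p(\xi_n^\dagger)$. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{sec:example}

This section is not used in the proofs above. In the example, the first stage is
accurate on a new observation but interpolates one large outcome in the sample.

\textbf{Construction.} Take $\tau=1/2$, $K=2$, $n=8^j$ and $p=n^{2/3}=4^j$. Let the
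following variables be independent: standard normal
$\eta,\zeta_1,\zeta_2,\ldots$; a uniform sign $\sigma$; a label $J$ uniform on
$\{1,\ldots,p\}$; and $H$ with $\Pr(H=4^s)=8^{-s}$ for $s\ge1$ and
$\Pr(H=0)=6/7$. Then $\mE H=1$, and $S=\mathbb I(H=p)$ has mean $1/n$. With
$\bm e_1,\ldots,\bm e_p$ the standard basis of $\mathbb R^p$, set
\[
Y=\zeta_1+H+\eta,\qquad \wt\X=\X_{(1)}=n^{1+S/2}\sigma\bm e_J,\qquad
\Z_{(1)}=\zeta_2,\qquad \Z_{(2)}=(\zeta_1,\ldots,\zeta_p)^\top.
\]
This is a model of the form \eqref{eq:dgp} with unit scale, in which $\X$ lists
$1$, $H-1$ and the candidate predictors for all $j$. Every candidate omits $H$ and
is misspecified. Assumptions 1, 2 and 7 hold by normality of the $\zeta$'s and
$\eta$, and Assumption~6 holds with $r_n^w=0$.

Averaging $|Y-\sigma a|$ over $\sigma$ gives $\max(|Y|,|a|)$, so $\V^*=\bm0$. Thus
$T:=\wt Y(\V^*)=2\min(Y,0)$, and $|T|\le2|\zeta_1+\eta|$. It follows that
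$\btheta_{(1)}^\dagger=0$ and $\btheta_{(2)}^\dagger=b\bm e_1$, where
$b=\mE T\zeta_1=2\Pr(Y<0)>0$ by Gaussian integration by parts. Assumption~8 holds,
and $\xi_n^\dagger=\mE(T-b\zeta_1)^2=:\xi$ is a positive constant.

\textbf{The first stage.} Group the observations into cells according to $J_i$, and
call those with $S_i=1$ spikes. The quantile regression separates over cells: the
coordinate $t$ of $n\wh\V$ belonging to a cell minimizes
$\sum|\sigma_iY_i-n^{S_i/2}t|$, summed over that cell. There are $O_p(1)$ spikes,
and the probability that two share a cell is at most $1/p$. By Chernoff's bound,
all cell sizes lie in $[n^{1/3}/2,\,2n^{1/3}]$ with probability tending to one.

In a cell containing one spike $i$, the weight $n^{1/2}$ eventually exceeds the sum
of the other weights. The fit then interpolates $Y_i=p+O_p(1)$, and
$|t|=O_p(n^{1/6})$. In a cell without a spike, $t$ is a median of the
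$\sigma_iY_i$. Given all $(J_i,S_i)$, these are independent and symmetric, with a
density bounded below near zero uniformly in $n$. By Hoeffding's inequality, every
such median lies in $[-n^{-1/8},n^{-1/8}]$ except with probability at most
$2\exp(-cn^{1/12})$, for some $c>0$. A union bound over cells gives
\[
\|n\wh\V\|^2=O_p(pn^{-1/4}+n^{1/3})=O_p(n^{5/12}).
\]
So Assumption~3 holds with $r^Q=\delta_n=n^{-3/4}$. Moreover,
\[
\bar c_X=\frac{n^2\mE n^S}{p}\le2n^{4/3},\qquad
\kappa_{X,4}=\frac{p\,\mE n^{2S}}{(\mE n^S)^2}\le2n^{5/3},\qquad
\bar c_Z=\underline c_Z=1.
\]
Hence $r_2=O(n^{-1/6})$ and $\bar c_X^{1/2}\delta_n=O(n^{-1/12})$, and
Assumption~9 holds.

\textbf{The second stage.} Condition on the event that there is exactly one spike
$i_0$, and label the folds so that $i_0\in I_1$. The probability of this event
tends to $e^{-1}$, so conditioning preserves $O_p$ and $o_p$ bounds. For
$u_i=\wt Y_i(\wh\V)-T_i$, the description of the fit gives
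\[
u_{i_0}=|Y_{i_0}|=p+O_p(1),\qquad
\frac1n\sum_{i\ne i_0}u_i^2=O_p(n^{-1/4}+n^{-1/3}).
\]
Let $\bm g=(p/n)\Z_{(2),i_0}=p^{-1/2}\Z_{(2),i_0}$. Since $\Z_{(2),i_0}$ is
standard normal, $\|\bm g\|\to1$ and the first two coordinates of $\bm g$ tend to
zero in probability. Let $I$ be $I_1$, $I_2$ or the whole sample. By
\eqref{eq:sv}, $\wh\Sigma_I=|I|^{-1}\sum_{i\in I}\Z_{(2),i}\Z_{(2),i}^\top$
differs from the identity by $o_p(1)$ in operator norm. A variance calculation
gives $|I|^{-1}\sum_{i\in I}\Z_{(2),i}T_i=b\bm e_1+O_p(\sqrt{p/n})$ in Euclidean
norm. Up to errors of norm $o_p(1)$, the least squares coefficient $\wh\btheta_I$
of model 2 on $I$ is therefore
\[
b\bm e_1+2\bm g\ \text{ on }I_1,\qquad b\bm e_1\ \text{ on }I_2,\qquad
b\bm e_1+\bm g\ \text{ on the whole sample}.
\]
In the same way, the coefficient of model 1 is $o_p(1)$ on all three sets.

The mean squared error on $I$ of any coefficient $\btheta\in\mathbb R^p$ exceeds
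its minimum by
$(\btheta-\wh\btheta_I)^\top\wh\Sigma_I(\btheta-\wh\btheta_I)$. So, for
$\w=(1-w,w)^\top$ and a random variable $B_n$ that does not depend on $w$,
\begin{align*}
CV_{ES}(\w)&=B_n+\tfrac12\|(w-1)b\bm e_1-2\bm g\|^2
+\tfrac12\|(w-1)b\bm e_1+2w\bm g\|^2+o_p(1)\\
&=B_n+2+b^2(1-w)^2+2w^2+o_p(1),\\
R_{ES}^\dagger(\w)&=\xi+\|(w-1)b\bm e_1+w\bm g\|^2+o_p(1)\\
&=\xi+b^2(1-w)^2+w^2+o_p(1),
\end{align*}
uniformly in $w\in[0,1]$. The selected weight converges to $b^2/(b^2+2)$, whereas
the limiting risk has its unique minimum at $b^2/(b^2+1)$. Conditionally on an
event whose probability tends to $e^{-1}$, the ratio in \eqref{eq:opt1} thus
converges in probability to a constant greater than one. \qed

\end{document}
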